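# Sobolev Training Can Be Exponentially Faster for Physics Informed Neural Networks with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Son, Jang, Han and Hwang observed that differentiating the residual speeds up the training of Physics Informed Neural Networks (PINNs) for the high-dimensional Poisson equation. We determine how large this gain can be on the cube $(0,1)^d$, for large even $d$, with fresh uniform collocation points and data given to $O(\log d)$ bits. On an explicit family of analytic problems, layerwise training of a small tanh network on their Sobolev loss succeeds with polynomially many points. Every method based on the $L^2$ loss needs $2^{\Omega(d)}$ points if it stores at most $d^2/\log^2d$ bits, which is more than the successful method uses. This bound is unconditional and covers every architecture and optimizer within that memory. On a second family, with a short warm-up on the derivative term alone, the gap is $d^{\Omega(d)}$. This order is optimal: for data with polynomially bounded derivatives, the extra information can be simulated from values at a cost of $d^{O(d)}$. Finally, on the first family, replacing the sampled loss by the continuous Sobolev loss of any order, at the same precision, makes the cost exponential again.

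## 1 Introduction

Neural networks are attractive for high-dimensional Partial Differential Equations (PDEs) because they need no mesh. A PINN is trained by minimizing the residual of the equation together with a penalty for the boundary condition [2]. In high dimension both terms are estimated at random points that are redrawn at every step [3]. This is called *iterative sampling*.

The main drawback of the approach is its training cost. Son, Jang, Han and Hwang [1] proposed to reduce it by measuring the residual in a Sobolev norm. Their theorems bound the error by the loss, while the speed-up itself is an experimental finding. For the Poisson equation on $(0,1)^d$ with iterative sampling, they report moderate gains that increase with the frequency of the solution. This raises the question of how much one derivative of the residual can save.

An answer needs a lower bound for $L^2$ training that does not come from a poor choice of optimizer. We obtain one by viewing iterative sampling as a streaming computation: after a point is discarded, only the parameters and the optimizer state remember it. We make three contributions, all for large even $d$ and data of $O(\log d)$ bits.

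1. We construct Poisson problems that layerwise training on the Sobolev loss of [1] solves with polynomially many points and $O(d^{19/10}\log^4d)$ bits of memory. Every method that sees only values of the data at fresh uniform points, and has at most $d^2/\log^2d$ bits, needs $2^{\Omega(d)}$ points.
2. For a second family and a second schedule, we raise the lower bound to $d^{\Omega(d)}$. We show that the order $d\log d$ of the exponent cannot be exceeded in this model for data with polynomially bounded derivatives.
3. We show that the gain on the first family comes from the Monte-Carlo error. At the same precision, it is lost for the continuous loss of every Sobolev order.

Under a cryptographic assumption, a superpolynomial separation also holds without any memory restriction.

## 2 Related works

Sobolev training was introduced for regression in [4], and convergence for wide networks was proved in [5]. Its effect on training speed was analyzed for kernel models in [6, 7], and its generalization for random features in [9]. The closest theory for nonlinear training is that of Oh, Lyu and Son [8]. They prove better conditioning and faster gradient flow for the population loss of ReLU student–teacher models. To our knowledge, no superpolynomial separation between the Sobolev and $L^2$ losses of a PINN has been published.

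Periodic ridge functions are standard hard examples for learning from values. Shamir [10] showed that their population gradients carry almost no information. Song, Zadik and Bruna [11] proved hardness under a lattice assumption, and Theorem 4.6 adapts their idea. Population arguments do not bound minibatch methods, which are more powerful on specially constructed networks [13]. Barzilai and Shamir [12] therefore analyze standard stochastic gradient descent directly. Our lower bound restricts the memory instead of the optimizer.

Memory–sample lower bounds are due to Raz [14], with extensions in [15, 16]. Their relevance to neural networks was noted in [17]. The stopping rules and the moment potential in Section 6.2 come from [14, 15]. We give a self-contained version for real collocation points, rounded values and boundary samples. Theorem 4.5 uses the statistical query argument of [21].

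The fact that gradients reveal the direction of a ridge function underlies the method of active subspaces [18]. A large step on the hidden layer followed by training of the outer layer is the scheme of [19, 20]. In those analyses the useful signal is the mean of the sampled gradient. Here it is the fluctuation.

## 3 Loss Functions

### 3.1 The Poisson problems

Let $d=2n$ and $\Omega=(0,1)^d$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. For the problem $-\Delta u=f$ in $\Omega$, $u=g$ on $\partial\Omega$, the first two losses of [1, Section 5.4] are

$$\mathcal L^{(0)}(u)=\|\Delta u+f\|^2+\|u-g\|^2_{L^2(\partial\Omega)},\qquad \mathcal L^{(1)}(u)=\mathcal L^{(0)}(u)+\|\nabla(\Delta u+f)\|^2 .$$

At each step we draw $B$ uniform points $x^l\in\Omega$ and $B$ uniform points $y^l\in\partial\Omega$. Since $|\partial\Omega|=2d$, the sampled loss is

$$\widehat{\mathcal L}^{(1)}(u)=\frac1B\sum_{l=1}^B\Big[(\Delta u+f)^2(x^l)+|\nabla(\Delta u+f)|^2(x^l)+2d\,(u-g)^2(y^l)\Big].\tag{3.1}$$

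For $k\in\mathbb Z^n$, put $\theta=2\pi(k,-k)\in\mathbb R^d$ and

$$u_k(x)=\sin(\theta\cdot x),\qquad f=|\theta|^2u_k,\qquad g=u_k|_{\partial\Omega}.$$

With $K=\lceil d^{2/5}\rceil$, we use two families:

- $\mathcal F_1=\{k\in\{\pm K\}^n:k_1=K\}$.
- $\mathcal F_2$ is a largest subset of $\{k\in\mathbb Z^n:k_1=K,\ K\le|k_i|\le2K\}$ on which $|k|$ is constant.

Then $|\mathcal F_1|=2^{n-1}$. By the pigeonhole principle, $|\mathcal F_2|\ge(2K+2)^{n-1}/(4K^2n)\ge d^{d/5}$ for large $d$.

### 3.2 Training procedures

A *procedure with $M$ bits and $T$ points* has a state with at most $2^M$ possible values. Its initial state is independent of $k$. In each of $T$ rounds it requests an interior or a boundary point and receives a fresh uniform point with the data there. It then updates its state by an arbitrary measurable rule, which may be randomized and may depend on the round. The final state determines an output $\hat u\in L^2(\Omega)$.

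The norms $\|f\|_\infty$ and $\|g\|_\infty$ are known to the procedure. They are constant on each family. We distinguish two kinds of data.

- A *value-based* procedure of precision $p$ receives $f/\|f\|_\infty$ or $g/\|g\|_\infty$, rounded to the nearest multiple of $2^{-p}$.
- A *first-order* procedure of precision $p$ also receives $\nabla f/\|f\|_\infty$ at interior points. Each number it receives may carry any error of size at most $2^{-p}$ that does not depend on later randomness.

**Remark 3.1.** Training any network on the sampled $\mathcal L^{(0)}$ by stochastic gradient descent or Adam is value-based, for all loss weights, step sizes and batch sizes. The state consists of the parameters, the optimizer variables and the partial sum of the current gradient. On our families, supervised $L^2$ regression on the exact solution is value-based as well.

### 3.3 The network and the two schedules

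Let $\sigma=\tanh$ and $b_*=\operatorname{artanh}(3^{-1/2})$. Set

$$h=\frac{b_*}{\lceil\log^2d\rceil+1/2},\qquad J=\Big\lceil\frac{K\sqrt d\log d}{h}\Big\rceil,\qquad u_{nn}(x)=\sum_{|j|\le J}\sum_\pm a_j^\pm\,\sigma(w_j^\pm\cdot x+jh).$$

The width is $N=4J+2=O(d^{9/10}\log^3d)$, and the biases are fixed constants. Initially $a_j^\pm=\pm1$ and $w_j^\pm=\rho\,\zeta_j$, where the $\zeta_j$ are uniform in $\{\pm1\}^d$. Thus $u_{nn}=0$ at initialization.

Fix an integer $A\ge1$ and put $\varepsilon=d^{-A-8}$. The first stage trains the hidden weights in one of two ways.

**Schedule I.** Take $\rho=1/d$ and make the single entrywise step

$$w\leftarrow-K\operatorname{sign}\big(\nabla_w\widehat{\mathcal L}^{(1)}\big).$$

This is the first step of Adam with learning rate $K$, decoupled weight decay $1/K$ and stabilizing constant zero.

**Schedule II.** Let $I=\lceil7\log(1/\varepsilon)\rceil$, and set

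$$\eta_i=10^{i-I}\varepsilon d^{-A-2}\quad(0\le i\le I),\qquad \eta_{I+1}=K\sqrt d,\qquad \rho=\eta_0/\sqrt d.$$

For $i=1,\dots,I+1$, update every neuron by $w\leftarrow w-\eta_i\,\Gamma/|\Gamma|$. Here $\Gamma$ is the gradient, with respect to that neuron's weight, of the middle term of (3.1).

**Second stage.** In both schedules, freeze the hidden weights and train the outer weights by stochastic gradient descent on (3.1) with step size $d^{-7}$. Stop after a number of steps drawn uniformly from $\{0,\dots,d^{2A+10}-1\}$.

All partial sums and updated parameters are stored in floating point, with $p$ bits each for the mantissa and the exponent. Both schedules are therefore first-order procedures with $O(Ndp)$ bits. Neither depends on $k$ except through the sampled data.

## 4 Theoretical Results

Limits are taken as $d\to\infty$ through even integers. The proofs are in Section 6.

### 4.1 An exponential separation

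**Theorem 4.1.** *For every integer $A\ge1$ there is a constant $C_A$ with the following property. Let $1\le B\le d^A$ and $p=\lceil C_A\log d\rceil$. Run Schedule I with $k\in\mathcal F_1$, or Schedule II with $k\in\mathcal F_2$. Then, with probability $1-o(1)$ uniformly in $k$ and $B$,*

$$\|u_{nn}-u_k\|\le d^{-A}\|u_k\|.$$

*The procedure uses at most $d^{3A+11}$ points and $O(d^{19/10}\log^4d)$ bits.*

**Theorem 4.2.** *Let $k$ be uniform in $\mathcal F\in\{\mathcal F_1,\mathcal F_2\}$, and let $m=\log_2|\mathcal F|$ exceed an absolute constant. Suppose that a value-based procedure satisfies*

$$p+3\le\frac m{20},\qquad M\le\frac{m^2}{720(p+3)},\qquad T\le2^{m/72}.$$

*Then*

$$\mathbb P\Big(\|\hat u-u_k\|^2\le(1-2^{-m/30})\|u_k\|^2\Big)\le3\cdot2^{-m/72}.$$

Such a procedure does essentially no better than the zero function. Inserting the sizes of the two families gives the separation.

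**Corollary 4.3.** *Consider value-based procedures with $p=O(\log d)$ and $M\le d^2/\log^2d$. For large $d$, reaching relative error $1/2$ with probability $1/2$ requires more than $2^{d/150}$ points on $\mathcal F_1$, and more than $d^{d/360}$ points on $\mathcal F_2$.*

In particular, this applies to the network of Section 3.3 trained on the sampled $\mathcal L^{(0)}$ by stochastic gradient descent or Adam, with any schedule and the same arithmetic.

### 4.2 Limits of the acceleration

The gap $d^{\Omega(d)}$ is the largest possible, up to the constant in the exponent.

**Theorem 4.4.** *Fix $A$, and consider data for which the first and second partial derivatives of $f$ are bounded by $d^A\|f\|_\infty$. Every first-order procedure with $M$ bits, $T$ points and precision $p\le A\log d$ can be simulated by a value-based procedure with $M+O(d\log d)$ bits, $Td^{O(d)}$ points and precision $O(\log d)$. The simulation fails with probability at most $Te^{-d}$.*

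We next remove the sampling. For any finitely many nonzero weights $\lambda_\alpha,\mu_\alpha\ge0$, define

$$\langle\phi,\psi\rangle_{\mathcal L}=\sum_\alpha\lambda_\alpha\int_\Omega D^\alpha\Delta\phi\,D^\alpha\Delta\psi+\sum_\alpha\mu_\alpha\int_{\partial\Omega}D^\alpha\phi\,D^\alpha\psi .$$

The corresponding continuous Sobolev loss is $\|u_{nn}-u_k\|_{\mathcal L}^2$. The number $\|u_k\|_{\mathcal L}$ is constant on $\mathcal F_1$. Hence the loss and its parameter derivatives depend on $k$ only through numbers $\langle\psi,u_k\rangle_{\mathcal L}$, where $\psi$ is the network or one of its parameter derivatives.

A *query of precision $p$* returns such a number, for any chosen smooth $\psi$, rounded to the nearest multiple of $2^{-p}\|\psi\|_{\mathcal L}\|u_k\|_{\mathcal L}$.

**Theorem 4.5.** *Let $k$ be uniform in $\mathcal F_1$. For any Sobolev order and weights, an algorithm with unlimited memory that accesses the data only through $Q$ adaptive queries of precision $p$ reaches relative error $1/2$ with probability at most $(4^{p+1}Q+1)\,2^{1-d/2}$.*

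Thus, at logarithmic precision, every polynomial batch size works and the continuous loss does not.

### 4.3 Networks of arbitrary polynomial size

We use the following form of the learning with errors assumption. See [22] for its relation to the standard form.

**Assumption (LWE).** Let $q=2^{\lceil\log^2n\rceil}$ and let $\zeta$ be uniform in $\{\pm1\}^{n-1}$. Consider polynomially many pairs $(a,\ a\cdot\zeta+e\bmod q)$, with independent uniform $a\in\mathbb Z_q^{n-1}$ and independent discrete Gaussian errors $e$ of width $n$. Every randomized polynomial-time algorithm distinguishes them from uniform pairs with advantage $o(1)$.

**Theorem 4.6.** *Assume (LWE), and let $k$ be uniform in $\mathcal F_1$. Consider a polynomial-time value-based procedure of precision $O(\log d)$ whose output can be evaluated in polynomial time. Whatever its memory, it reaches relative error $1/2$ with probability $o(1)$.*

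Since the procedure may store its points, this also covers repeated passes over a fixed random training set.

## 5 Discussion and Conclusion

With subquadratic memory and logarithmic precision, one derivative of the residual can save a factor $d^{\Theta(d)}$ in the number of collocation points. For data with polynomially bounded derivatives it cannot save more over the best value-based procedure. The unweighted loss of [1] already saves a factor $2^{\Omega(d)}$.

The mechanism is different from improved conditioning. The sampled Sobolev gradient contains the direction $\theta$ multiplied by the scalar $B^{-1}\sum_l\cos(\theta\cdot x^l)$. This scalar has mean zero, so the term disappears from the continuous loss. Its typical size is $B^{-1/2}$, and a normalized step is insensitive to that size.

The results are asymptotic, and they do not quantify the experiments of [1] at $d\le100$. The upper bound uses layerwise schedules with one large step. We have not proved it for joint training at a constant learning rate. Theorems 4.2 and 4.6 concern uniformly sampled points. A method that places its own points can recover $\nabla f$ by finite differences.

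## 6 Proofs for the Theorems in Section 4

Constants $c,C>0$ may depend on $A$, but not on $d,k,B$ or $p$. We assume that $d$ is large. A quantity is *negligible* if it is smaller than every power of $1/d$.

For $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$, put $z=x'-x''\bmod1$, so that $u_k(x)=\sin(2\pi k\cdot z)$. We shall use the following fact repeatedly:

$$z\text{ is uniform on }\mathbb T^n\text{ when }x\text{ is uniform on }\Omega\text{ or on any face of }\Omega.\tag{6.1}$$

Indeed, each pair $(x_i,x_{n+i})$ contains at least one free coordinate.

### 6.1 Sobolev training: proof of Theorem 4.1

Write $\hat\theta=\theta/|\theta|$ and $w_*=K\sqrt d\,\hat\theta$. Then $\theta=\nu w_*$ with $\nu\in[2\pi,4\pi]$.

We first record some bounds on $\sigma$. The identity $|\cosh(\alpha+i\beta)|^2=\sinh^2\alpha+\cos^2\beta$ gives $|\sigma'(b+\xi)|\le C\sigma'(b)$ for real $b$ and complex $|\xi|\le3/2$. By Cauchy's estimates,

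$$|\sigma^{(r)}(b+\xi)|\le C\sigma'(b)\qquad(|\xi|\le5/4,\ 1\le r\le4).\tag{6.2}$$

Also $\sigma'''=\sigma'(6\sigma^2-2)$, and the simple zeros $\pm b_*$ of $6\sigma^2-2$ are midpoints of the grid $h\mathbb Z$. Hence

$$\beta_j:=\sigma'''(jh)/\sigma'(jh)\quad\text{satisfies}\quad|\beta_j|\ge c/\log^2d.\tag{6.3}$$

Consider one neuron $a\sigma(w\cdot x+jh)$. Put $\tau_r(x)=\sigma^{(r)}(w\cdot x+jh)/\sigma'(jh)$ and $\mathcal R=\Delta u_{nn}+f$. The $w$-gradient of one summand of (3.1) is $2a\sigma'(jh)$ times

$$\mathcal R\,\big(2\tau_2w+|w|^2\tau_3x\big)+\Big[|w|^2\tau_3\nabla\mathcal R+(w\cdot\nabla\mathcal R)\big(2\tau_3w+|w|^2\tau_4x\big)\Big]+2d\,(u_{nn}-g)(y)\,\tau_1(y)\,y.\tag{6.4}$$

The square bracket comes from the middle term of (3.1).

**Lemma 6.1.** *Let $\bar c=B^{-1}\sum_l\cos(\theta\cdot x^l)$. For every $B\ge1$,*

$$\mathbb P\big(|\bar c|<d^{-1/8}B^{-1/2}\big)\le Cd^{-1/16}.$$

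*Proof.* By (6.1) the phases are uniform. The characteristic function of $\sqrt B\,\bar c$ is therefore $\varphi(\xi)=J_0(\xi/\sqrt B)^B$, where $J_0$ is the Bessel function.

We have $J_0(\xi)=1-\xi^2/4+O(\xi^4)$ near zero, $|J_0|<1$ elsewhere, and $J_0(\xi)=O(|\xi|^{-1/2})$. Hence $|J_0(\xi)|\le(1+c\xi^2)^{-1/4}$, and Bernoulli's inequality gives the same bound for $|\varphi|$. Esseen's inequality [23] now yields

$$\mathbb P(\sqrt B|\bar c|\le\lambda)\le C\lambda\int_{-1/\lambda}^{1/\lambda}|\varphi|\le C\sqrt\lambda.\qquad\square$$

**Lemma 6.2.** *With probability $1-o(1)$, the first stage ends as follows. For every $j$, one of the weights $w_j^\pm$ is within $d\varepsilon$ of $w_*$, and the other is within $d\varepsilon$ of $-w_*$.*

*Proof for Schedule I.* Write $\theta=\kappa s$, with $\kappa=2\pi K$ and $s\in\{\pm1\}^d$. Then $w_*=Ks$. By Hoeffding's inequality, all initial weights satisfy

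$$|w\cdot s|\le d^{-1/4},\qquad\Big|\sum_iw_i\Big|\le d^{-1/4},$$

except with negligible probability. Condition on such an initialization and fix a neuron $w=\zeta/d$. Note that $|w|^2=1/d$ and $|w\cdot x|\le1$ on $\overline\Omega$.

Since $u_{nn}=0$, the $i$th entry of (6.4), divided by $\kappa^3$, is

$$\begin{aligned}Y_i={}&\cos(\theta\cdot x)\big[s_i\tau_3+(w\cdot s)(2\zeta_i\tau_3+x_i\tau_4)\big]\\&+\kappa^{-1}\sin(\theta\cdot x)\big[2\zeta_i\tau_2+x_i\tau_3\big]-2d\kappa^{-3}\sin(\theta\cdot y)\,y_i\tau_1(y).\end{aligned}$$

Put $E_i=Y_i-\beta_js_i\cos(\theta\cdot x)$. By (6.2) and $d\kappa^{-3}\le d^{-1/5}$,

$$|E_i|\le C\big(d^{-1/5}+|w\cdot x|\big).$$

We claim that $\mathbb EE_i$ is negligible. Replace each $\tau_r$ by its Taylor polynomial of degree $d-3$ in $w\cdot x$, or in $w\cdot y$ for the boundary term. By (6.2) the error is at most $C(4/5)^d$. What remains is a sum of monomials of degree at most $d-2$, each multiplied by a sine or cosine of the phase. Each monomial omits two variables, and at least one of them is free even on a face. Integration in that variable gives zero, because every entry of $\theta$ is a nonzero multiple of $2\pi$. This proves the claim.

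Hoeffding's inequality gives $\mathbb P(|w\cdot x|>d^{-1/4})\le2e^{-\sqrt d/2}$. Set $E_i$ to zero on this event. This changes its mean negligibly, and it changes the batch only with negligible probability. Apply Hoeffding's inequality to the truncated variables and take a union bound over the $Nd$ entries. With probability $1-o(1)$, all batch averages satisfy

$$|\bar Y_i-\beta_js_i\bar c|\le Cd^{-1/5}\sqrt{(\log d)/B}.$$

On the other hand, (6.3) and Lemma 6.1 give $|\beta_j\bar c|\ge c\,d^{-1/8}B^{-1/2}/\log^2d$ with probability $1-o(1)$. This term dominates, so the sign vector of the gradient is $\operatorname{sign}(a\beta_j\bar c)\,s$.

It remains to account for precision. Every summand of the gradient has size at most $d^C\sigma'(jh)$. It is also affine in the data, with coefficients of that size. Data errors and rounding therefore change the gradient by at most

$$d^C2^{-p}\sigma'(jh).\tag{6.5}$$

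Underflow is harmless here, since $\sigma'(jh)\ge e^{-d}$ and the exponent has $p$ bits. Each exact entry has size at least $d^{-C}\sigma'(jh)$, so no sign changes if $C_A$ is large.

The two neurons with index $j$ have opposite outer weights. Their new hidden weights are thus exactly $w_*$ and $-w_*$. $\square$

*Proof for Schedule II.* By Lemma 6.1, with probability $1-o(1)$, all $I+1=O(\log d)$ batches satisfy $|\bar c|\ge d^{-1/8}B^{-1/2}$. We work on this event.

Suppose that, before step $i$, every neuron satisfies

$$0.88\,\eta_{i-1}\le|w|\le1.12\,\eta_{i-1}.\tag{6.6}$$

This holds for $i=1$. Under (6.6) we have $\nabla\mathcal R=|\theta|^3\cos(\theta\cdot x)\hat\theta+O(N\eta_I^3)$. With $\hat w=w/|w|$, the batch average of the bracket in (6.4), divided by $|w|^2|\theta|^3$, equals

$$\beta_j\bar c\,G(\hat w)+O(\sqrt d\,\eta_I),\qquad G(\hat w)=\hat\theta+2(\hat w\cdot\hat\theta)\hat w.$$

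Here $|G|\ge1$ and $\sqrt d\,\eta_I=o(\varepsilon|\beta_j\bar c|)$. Moreover $|w|\ge d^{-C}$, and the bound (6.5) on the effect of precision holds again. For large $C_A$, the computed update, including the rounding of $w$, is therefore

$$w\leftarrow w-\eta_i\Big(\operatorname{sign}(a\beta_j\bar c)\frac{G}{|G|}+e\Big),\qquad|e|\le\varepsilon.\tag{6.7}$$

For $i\le I$ we have $\eta_i=10\eta_{i-1}$, so (6.7) propagates (6.6).

Let $\Pi$ be the orthogonal projection onto $\theta^\perp$, and put $t=\hat w\cdot\hat\theta$. Then $|G|^2=1+8t^2$ and $G\cdot\hat\theta>0$. Consequently

$$\frac{|\Pi G|}{|G|}=\frac{2|t|}{\sqrt{1+8t^2}}\,|\Pi\hat w|\le\frac23|\Pi\hat w|.\tag{6.8}$$

Let $\chi_i=|\Pi w|/\eta_i$ after step $i$. By (6.6)–(6.8), for $i\le I$,

$$\chi_i\le\Big(0.1+\frac{2}{3\cdot0.88}\Big)\chi_{i-1}+\varepsilon\le0.86\,\chi_{i-1}+\varepsilon.$$

Since $\chi_0\le1$ and $0.86^I\le\varepsilon$, we obtain $\chi_I\le9\varepsilon$. In the last step, $G/|G|$ is thus within $C\varepsilon$ of $\hat\theta$. By (6.7), the final weight is within $C\varepsilon K\sqrt d\le d\varepsilon$ of $-\operatorname{sign}(a\beta_j\bar c)\,w_*$. The two neurons with index $j$ receive opposite signs. $\square$

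**Lemma 6.3.** *If the hidden weights are as in Lemma 6.2, there are outer weights $a^\circ$, with entries bounded by $Ch$, for which $\mathcal L^{(1)}\le d^{-2A-2}$.*

*Proof.* The Fourier transform of $\sigma'$ is $S(\omega)=\pi\omega/\sinh(\pi\omega/2)$. Poisson summation gives

$$h\sum_{j\in\mathbb Z}\cos(\nu jh)\,\sigma'(\xi+jh)=\sum_{l\in\mathbb Z}S(\nu+2\pi l/h)\cos\big((\nu+2\pi l/h)\xi\big).$$

The terms with $l\ne0$, and their first two derivatives, sum to $O(e^{-1/h})$. Put $R=Jh$ and

$$P(\xi)=\sum_{|j|\le J}c_j\sigma(\xi+jh),\qquad c_j=\nu h\cos(\nu jh)/S(\nu).$$

For $|\xi|\le R/2$, the terms with $|j|>J$ on the left of the summation formula contribute $O(e^{-R})$, together with their first two derivatives. Since $P$ is odd, $P(0)=0$. It follows that $P(\xi)-\sin\nu\xi$ and its first three derivatives are negligible on $[-R/2,R/2]$. On the whole line they are $O(R)$.

The entries of $w_*$ sum to zero and have size at most $2K$. On $\Omega$ and on each face, Hoeffding's inequality gives

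$$\mathbb P(|w_*\cdot x|>R/2)\le2\exp\Big(-\frac{2(R/2-K)^2}{K^2d}\Big).$$

This is negligible because $R\ge K\sqrt d\log d$. Hence the loss of $P(w_*\cdot x)$ is negligible.

For each $j$, give the coefficient $c_j$ to the neuron near $w_*$ and zero to the other. For $|w|\le d$, a neuron, its Laplacian and the gradient of its Laplacian are $Cd^{7/2}$-Lipschitz in $w$. We also have $\sum|c_j|\le d$. Replacing $w_*$ by the actual weights therefore changes the square root of the loss by at most $Cd^6\varepsilon=Cd^{-A-2}$. $\square$

**Lemma 6.4.** *For $d\ge2$ and $e\in C^2(\overline\Omega)$, we have $\|e\|^2\le\|\Delta e\|^2+\|e\|^2_{L^2(\partial\Omega)}$.*

*Proof.* Let $\phi$ be a finite combination of Dirichlet eigenfunctions of the cube, and put $\psi=-\Delta\phi$. The sine expansion gives

$$\|\phi\|\le\frac{\|\psi\|}{\pi^2d},\qquad\|\nabla\phi\|\le\frac{\|\psi\|}{\pi\sqrt d},\qquad\sum_i\|\partial_{ii}\phi\|^2\le\|\psi\|^2.$$

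Therefore

$$\int_{\partial\Omega}|\partial_{\mathbf n}\phi|^2=\sum_i\int_\Omega\partial_i\big((2x_i-1)(\partial_i\phi)^2\big)\le2\|\nabla\phi\|^2+2\|\nabla\phi\|\|\psi\|\le d^{-1/2}\|\psi\|^2.$$

Green's formula reads $\int_\Omega e\psi=-\int_\Omega\phi\Delta e-\int_{\partial\Omega}e\,\partial_{\mathbf n}\phi$. The functions $\psi$ are dense in $L^2(\Omega)$, so

$$\|e\|\le(\pi^2d)^{-1}\|\Delta e\|+d^{-1/4}\|e\|_{L^2(\partial\Omega)}.$$

The Cauchy–Schwarz inequality finishes the proof. $\square$

*Proof of Theorem 4.1.* Condition on a first stage that ends as in Lemma 6.2. We first run the second stage with exact data and arithmetic. Put $\gamma=d^{-7}$ and $T_0=d^{2A+10}$.

As a function of the outer weights, the $i$th sampled loss has the form $\widehat{\mathcal L}_i(a)=|H_ia-r_i|^2$. All hidden weights have length at most $d$, so $\|H_i\|^2\le CNd^6\le1/(4\gamma)$. Thus $\gamma|\nabla\widehat{\mathcal L}_i|^2\le\widehat{\mathcal L}_i$, and convexity gives

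$$|a_{i+1}-a^\circ|^2\le|a_i-a^\circ|^2-\gamma\widehat{\mathcal L}_i(a_i)+2\gamma\widehat{\mathcal L}_i(a^\circ).$$

The batches are fresh and $|a_0-a^\circ|^2\le CN\le d$. Taking expectations and summing, we find

$$\frac1{T_0}\sum_{i<T_0}\mathbb E\,\mathcal L^{(1)}(a_i)\le\frac{d}{\gamma T_0}+2\mathcal L^{(1)}(a^\circ)\le3d^{-2A-2}.$$

By Lemma 6.4 and Markov's inequality, the randomly stopped iterate has error at most $d^{-A}/2$ with probability at least $1-12d^{-2}$.

Now compare with the computed iteration on the same points. The exact update is affine, and its linear part $\mathrm{Id}-2\gamma H_i^{\mathsf T}H_i$ has norm at most one. The exact iterates are therefore bounded by $d^C$. Data errors and rounding add at most $d^C2^{-p}(1+|a|)$ per step.

By induction, the two iterations differ by at most $d^{C'}2^{-p}$ throughout, with $C'$ independent of $p$. For large $C_A$, the computed error is at most $d^{-A}/\sqrt2=d^{-A}\|u_k\|$.

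The number of points is at most $2B(T_0+I+1)\le d^{3A+11}$. The memory is $O(Ndp)=O(d^{19/10}\log^4d)$. $\square$

### 6.2 Value-based training: proof of Theorem 4.2

Set

$$\delta=2^{-m/30},\qquad q=2^{p+3},\qquad r=\Big\lfloor\frac m{3(p+3)}\Big\rfloor\ge\frac{m}{6(p+3)}.$$

Then

$$|\mathcal F|=\delta^{-30},\qquad q\le\delta^{-3/2},\qquad q^r\le\delta^{-10},\qquad T\le\delta^{-1}.\tag{6.9}$$

For a function $F$ on $\mathcal F$, let $\langle F\rangle$ denote its average.

**Step 1: the samples.** The conditional law of a point given $z$ does not depend on $k$. By (6.1), we may therefore assume that the procedure receives $\omega=(z,\ell)$ in each round and generates the point itself. Here $z$ is uniform, and $\ell=\ell_k(z)$ is the rounded value of $\sin(2\pi k\cdot z)$.

The law $\varpi$ of $\ell_k(z)$ does not depend on $k$. The sine of a uniform phase has density at least $1/\pi$ on $(-1,1)$, so every label has $\varpi(\ell)\ge1/q$. Let $\mathbb P_0$ be the law under which $z$ is uniform and $\ell\sim\varpi$ is independent of $z$. Given $k$, the density of $\omega$ with respect to $\mathbb P_0$ is

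$$\Lambda_\omega(k)=\mathbf 1\{\ell=\ell_k(z)\}/\varpi(\ell)\in[0,q].$$

Distinct $k,k'\in\mathcal F$ have the same nonzero first entry, so they are linearly independent. Hence $(k\cdot z,k'\cdot z)$ is uniform on $\mathbb T^2$, and $\mathbb E_0\Lambda_\omega(k)\Lambda_\omega(k')=1$. The variables $\Lambda_\omega(k)$ are thus uncorrelated, with mean one and variance at most $q$. For every $F$,

$$\mathbb E_0\langle F\Lambda_\omega\rangle=\langle F\rangle,\qquad\operatorname{Var}_0\langle F\Lambda_\omega\rangle\le q\delta^{30}\|F\|_\infty^2.\tag{6.10}$$

**Step 2: stopping rules.** A *vertex* $v$ is a state together with a time in $\{0,\dots,T\}$. We define stopping rules by induction on time.

Let $F_v(k)$ be the probability, given $k$, of arriving at $v$ without having stopped. Put $\mu_v=\langle F_v\rangle$, and ignore vertices with $\mu_v=0$. Define

$$\tilde F_v=F_v\,\mathbf 1\{F_v\le\delta^{-2}\mu_v\}.$$

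Call $v$ *concentrated* if $\langle\tilde F_v\rangle<(1-\delta)\mu_v$. On arrival at $v$, apply these rules in order:

1. Stop if $v$ is concentrated.
2. Stop if $F_v(k)>\delta^{-2}\mu_v$.
3. If rounds remain, draw $\omega$, and stop if $\langle\tilde F_v\Lambda_\omega\rangle<(1-2\delta)\mu_v$.

Call $(v,\omega)$ *good* if neither rule 1 nor rule 3 applies.

Let $v$ be a vertex that is not concentrated. The probability of stopping there by rule 2 is at most $\delta\mu_v$. By (6.10) and Chebyshev's inequality, the set in rule 3 has $\mathbb P_0$-measure at most $q\delta^{24}\le\delta$. On that set $\langle\tilde F_v\Lambda_\omega\rangle\le\mu_v$, so the probability of stopping at $v$ by rule 3 is also at most $\delta\mu_v$. Summing over vertices,

$$\mathbb P(\text{stop by rule 2 or 3})\le2(T+1)\delta.\tag{6.11}$$

If $\mathsf P(v'\mid v,\omega)$ is the transition probability, then

$$F_{v'}=\sum_v\mathbb E_0\Big[\mathbf 1_{\rm good}\,\mathsf P(v'\mid v,\omega)\,\tilde F_v\Lambda_\omega\Big].\tag{6.12}$$

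For a good pair, $\tilde F_v\Lambda_\omega$ has maximum at most $q\delta^{-2}\mu_v$ and average at least $\mu_v/2$. At time zero, each $F_v$ is constant. Hence every vertex satisfies

$$\|F_v\|_\infty\le2q\delta^{-2}\mu_v.\tag{6.13}$$

**Step 3: concentrated vertices are rarely reached.** Fix a concentrated vertex $v_*$ and put $W=1+F_{v_*}/\mu_{v_*}$. Then $\langle W\rangle=2$, and (6.13) gives $1\le W\le3q\delta^{-2}$. For $F\ge0$, define

$$\Phi(F)=\frac{\langle FW\rangle^r}{\langle F\rangle^{r-1}},\qquad\Phi(0)=0,\qquad Z_i=\sum_{v\text{ at time }i}\Phi(F_v).$$

We have $Z_0=2^r$. The function $\Phi$ is convex and homogeneous of degree one, hence subadditive. Apply this to (6.12) and sum over $v'$:

$$Z_{i+1}\le\sum_v\frac{\mathbb E_0X_v^r}{((1-2\delta)\mu_v)^{r-1}},\qquad X_v=\langle\tilde F_vW\Lambda_\omega\rangle.\tag{6.14}$$

The sum runs over the vertices at time $i$ that are not concentrated.

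Let $\bar X_v=\mathbb E_0X_v=\langle\tilde F_vW\rangle$. Then

$$\mu_v/2\le\bar X_v\le\langle F_vW\rangle,\qquad0\le X_v\le q\bar X_v,\qquad\|\tilde F_vW\|_\infty\le3q\delta^{-4}\mu_v.$$

By (6.10) and Chebyshev's inequality, $\mathbb P_0(X_v>(1+\delta)\bar X_v)\le36q^3\delta^{20}$. By (6.9), $36q^{r+3}\delta^{20}\le\delta$ for large $m$. Therefore

$$\mathbb E_0X_v^r\le\big((1+\delta)^r+\delta\big)\bar X_v^r\le(1+2\delta)^r\langle F_vW\rangle^r.$$

Substitution in (6.14) gives $Z_{i+1}\le e^{5\delta r}Z_i$. Thus $Z_i\le(2e^5)^r$ for all $i\le T$.

Since $v_*$ is concentrated, more than a fraction $\delta$ of the mass of $F_{v_*}$ lies where $W>\delta^{-2}$. Hence $\Phi(F_{v_*})\ge\mu_{v_*}\delta^{-r}$. For large $m$ we conclude that

$$\mu_{v_*}\le(2e^5\delta)^r\le\delta^{r/2}\le2^{-m^2/(360(p+3))}.$$

There are at most $(T+1)2^M$ vertices, so

$$\mathbb P(\text{stop by rule 1})\le(T+1)\,2^{-m^2/(720(p+3))}\le(T+1)\,2^{-m/36}.\tag{6.15}$$

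**Step 4: the output.** Suppose that $\|\hat u-u_k\|^2\le(1-\delta)\|u_k\|^2$. Then the projection of $u_k$ onto the line spanned by $\hat u$ has squared norm at least $\delta\|u_k\|^2$. The functions $u_k$ are orthogonal. By Bessel's inequality, a given output has this property for at most $1/\delta$ values of $k$.

The probability of succeeding without stopping is therefore at most

$$\sum_{v\text{ at time }T}\delta^{-2}\mu_v\cdot\frac{\delta^{-1}}{|\mathcal F|}\le\delta^{27}.$$

Adding (6.11) and (6.15), and using $T\le2^{m/72}$, gives at most $3\cdot2^{-m/72}$ for large $m$. $\square$

### 6.3 Simulation of derivatives: proof of Theorem 4.4

Normalize $\|f\|_\infty=1$. Let $\chi$ be the largest power of two such that $6d^{A+1}\chi\le2^{-p}$. Then $\chi=d^{-O(1)}$. Divide $\Omega$ into cubes of side $\chi^2$, and use values rounded to multiples of $\chi^2$. Boundary requests are passed on directly.

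To simulate an interior request, choose a small cube $U$ uniformly and store its index. For each $i$, let $U_i$ be a translate of $U$ by $\pm\chi e_i$ that lies in $\Omega$. Read $2d\chi^{-2d}$ interior points, and record one value of $f$ from each of the cubes $U,U_1,\dots,U_d$. All these cubes are hit except with probability at most $(d+1)e^{-2d}\le e^{-d}$.

Each recorded value is within $2d^{A+1}\chi^2$ of the value at the center of its cube. By Taylor's formula, the value from $U$ and the $d$ difference quotients approximate $f$ and the entries of $\nabla f$, throughout $U$, to within $6d^{A+1}\chi\le2^{-p}$.

Finally, draw $x$ uniformly from $U$ and pass it, with these numbers, to the first-order procedure. The point $x$ is uniform in $\Omega$ and independent of the earlier rounds. The index and the recorded values occupy $O(d\log d)$ bits. $\square$

### 6.4 The continuous loss: proof of Theorem 4.5

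Every derivative of $u_k$ is a constant multiple of $\sin(2\pi k\cdot z)$ or $\cos(2\pi k\cdot z)$. By (6.1), the functions $u_k$, $k\in\mathcal F_1$, are orthogonal for $\langle\cdot,\cdot\rangle_{\mathcal L}$.

A query has a nonzero answer only if $|\langle\psi,u_k\rangle_{\mathcal L}|\ge2^{-p-1}\|\psi\|_{\mathcal L}\|u_k\|_{\mathcal L}>0$. By Bessel's inequality, this happens for at most $4^{p+1}$ values of $k$.

Fix the randomness of the algorithm and consider the run in which all answers are zero. This is the actual run for all but at most $4^{p+1}Q$ values of $k$. Its output has relative error at most $1/2$ for at most one $k$, because $\|u_k-u_{k'}\|=\sqrt2\|u_k\|$ for $k\ne k'$. Dividing by $|\mathcal F_1|=2^{d/2-1}$ proves the theorem. $\square$

### 6.5 Unrestricted memory: proof of Theorem 4.6

We turn the procedure into a distinguisher. Given a pair $(a,b)\in\mathbb Z_q^{n-1}\times\mathbb Z_q$, draw independent uniform numbers $z_1,U_1,\dots,U_{n-1}\in[0,1)$ and put $z_{i+1}=(a_i+U_i)/q$. Then $z$ is uniform on $\mathbb T^n$.

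Generate the requested interior or boundary point conditionally on $z$. To do so, choose the face if there is one, choose one coordinate of each pair $(x_i,x_{n+i})$, and solve for the other modulo one. Attach the rounded value of

$$\ell^*=\sin\big(2\pi K(z_1+b/q)\big).$$

All real numbers can be truncated to polynomially many bits with negligible effect.

Suppose that $b=a\cdot\zeta+e\bmod q$, and put $k=K(1,\zeta)$. Except with negligible probability, $|e|\le n^2$. Then $K(z_1+b/q)$ differs from $k\cdot z$ modulo one by at most $K(n+n^2)/q$, which is negligible. The true phase is uniform, and the rounded sine has at most $2^{p+2}=d^{O(1)}$ jumps. So, except with negligible probability, all labels supplied to the procedure are the correct labels for $u_k$.

Clip the output $\hat u$ to $[-1,1]$, which does not increase its error. Average $\hat u(x)\ell^*$ over $d$ further interior points generated in the same way, and accept if the average exceeds $1/8$.

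If the procedure reached relative error $1/2$, the expectation of this average is at least $\|u_k\|^2/2-o(1)=1/4-o(1)$. If the pairs are uniform, the expectation is zero, since $0<K<q$. By Hoeffding's inequality, the distinguishing advantage is at least the success probability of the procedure minus $o(1)$. Assumption (LWE) completes the proof. $\square$
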